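# The Minimax Value of an Offline Preference Dataset: Matching Bounds for Hybrid RLHF for Every Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid RLHF supplements an offline preference dataset with online comparisons. We determine its minimax suboptimality for linear rewards and a fixed prompt, for every feature map, offline design and KL coefficient, once the sample size passes an explicit burn-in. The worst case is over the reward and the reference policy, and the learner is told the reference policy. Up to logarithms of the dimension and sample size, the answer is a KL-regularized Gaussian width. The number of responses does not enter the gap between the bounds. One batch of queries, chosen without reading any label, followed by DPO attains this rate. The main result is the lower bound against fully adaptive learners. We also show that the worst case over reference policies is essential: with the same features and offline pairs, one reference policy needs $\mathrm{polylog}(d)$ online comparisons and another needs more than $d$.

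## 1 Introduction

Preference data for aligning a language model come from two sources. Existing datasets are cheap, but their comparisons cannot be chosen. New comparisons can be chosen, but are expensive. Bose et al. (2024) combine the two in Hybrid Preference Optimization (HPO). For linear models they state a suboptimality bound of $\tilde O(\sqrt{d\,d_{\rm hyb}/T})$, where $T$ is the online budget and $d_{\rm hyb}$ counts the directions that the offline data cover poorly.

Their lower bounds concern purely offline and purely online learners, on instances built for the purpose. This leaves open the question faced by someone who holds a particular dataset: *given these features and these offline comparisons, what is the best that $T$ further comparisons can achieve?*

Two standard quantities bracket the answer. A two-point argument gives the largest standard error $D$ of a reward difference. Uniform estimation gives a Gaussian width. Their ratio can be of order $\sqrt{\min\{d,\log|X|\}}$, where $X$ is the set of responses. For a language model, $\log|X|$ is proportional to the response length, so this gap is polynomial. Moreover, adaptive learners beat the width on some action sets (Maiti et al., 2026).

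We prove that the width is nevertheless the right answer. Every response set supports a reference policy for which adaptivity gains at most logarithmic factors.

| Work | Offline data | Lower bound holds for | Learners |
|---|---|---|---|
| Bose et al. (2024) | Yes | Constructed instances | Purely offline or purely online |
| Huang et al. (2025) | Yes | A constructed two-action instance | Adaptive |
| Vijayan et al. (2026), for regret | Yes | A constructed action set with given spectrum | Adaptive |
| Maiti et al. (2026), width bound | No | Every action set | Non-adaptive |
| This paper | Yes | Every response set and offline design, worst reference policy | Adaptive |

*Table 1: Scope of the closest lower bounds.*

### 1.1 Contributions

- We define the hybrid width $W_\beta$ and show that one non-adaptive batch followed by DPO has suboptimality $O(W_\beta)$ (Theorem 1).
- We prove a matching lower bound for every response set, offline design and $\beta\ge0$ (Theorem 2). The learner may be fully adaptive and may know the reference policy in advance.
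- We show that changing only the reference policy can change the online cost from $\mathrm{polylog}(d)$ to more than $d$ (Theorem 3). Hence no function of the features and offline pairs describes the cost for all reference policies at once.

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the matching bounds. Section 5 explains the lower bound and proves the separation, and Section 6 concludes. The appendices prove Theorems 1 and 2.

## 2 Related Work

**Hybrid RLHF and hybrid RL.** HPO adds offline data to the optimistic variant of DPO (Rafailov et al., 2023) due to Xie et al. (2024). With reward feedback, Wagenmaker and Pacchiano (2023) design online experiments that complement offline data. Tan et al. (2024), Huang et al. (2025) and Vijayan et al. (2026) give guarantees through coverage coefficients or the offline spectrum. Our bounds keep the actual feature set fixed. As Section 4.2 shows, the spectrum alone does not determine the rate.

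**Gaussian widths.** Katz-Samuels et al. (2020) use width-minimizing designs for linear bandits, and Chandak et al. (2026) give Gaussian-width bounds for offline-to-online linear bandits. Theorem 1 belongs to this line. Its burn-in is of the kind used for logistic models by Jun et al. (2021).

The work closest to Theorem 2 is Maiti et al. (2026). They show that the width governs non-adaptive best-arm identification, and that adaptivity can beat it polynomially through norm estimation. Theorem 3 adapts their norm-estimation idea to offline data. We know of no earlier width lower bound that covers adaptive learners and arbitrary response sets.

**Techniques.** Our lower bound uses random codebooks as in soft covering (Wyner, 1975). It localizes a prior by conditioning on noisy observations, in the spirit of Eldan (2013), and uses chaining with mutual information (Asadi et al., 2018). Taking the hardest subset to obtain a geometric characterization has a precedent in hereditary discrepancy (Matoušek et al., 2020).

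## 3 Preliminaries

### 3.1 Reinforcement Learning from Human Feedback

Fix a prompt. In a token-level MDP a response is a trajectory, and we identify it with its feature vector. The responses form a finite set $X\subset\mathbb R^d$. After translating and restricting to a subspace, we may assume that $0\in X$ and that $X$ spans $\mathbb R^d$. This is the linear dueling model that Bose et al. use for their lower bounds.

The reward of $x$ is $\langle x,\theta\rangle$. For a fixed $R\ge1$, put
$$\mathcal Z=X-X,\qquad \|\theta\|_X=\max_{z\in\mathcal Z}\langle z,\theta\rangle,\qquad \Theta=\{\theta:\|\theta\|_X\le R\}.$$
Comparing a pair with difference $z$ returns an independent Bernoulli label with mean $\sigma(\langle z,\theta\rangle)$, where $\sigma$ is the sigmoid.

A policy is a distribution on the support of a reference policy $\pi_{\rm ref}\in\Delta(X)$. For $\beta\ge0$, write $\phi(\pi)=\mathbb E_{x\sim\pi}x$ and
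$$J_\beta(\pi)=\langle\phi(\pi),\theta\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad \mathrm{gap}_\theta(\pi)=\max_{\pi'}J_\beta(\pi')-J_\beta(\pi).$$

### 3.2 Hybrid RLHF

The learner receives labels for fixed pairs $z_1,\dots,z_N\in\mathcal Z$. It then chooses $T\ge1$ further pairs adaptively from all of $\mathcal Z$ and outputs a policy $\hat\pi$. It knows everything except $\theta$.

Let $\mathfrak R_\beta(\pi_{\rm ref})$ be the infimum of the $\varepsilon$ for which some learner satisfies
$$\mathbb P_\theta(\mathrm{gap}_\theta(\hat\pi)\le\varepsilon)\ge0.9\quad\text{for every }\theta\in\Theta .$$
The minimax suboptimality is $\mathfrak R_\beta=\sup_{\pi_{\rm ref}}\mathfrak R_\beta(\pi_{\rm ref})$.

We write $\|v\|_M^2=v^\top Mv$ and $\ell=\log(2+d+N+T)$. The letters $c,C$ denote positive absolute constants, and $c_R,C_R$ may depend on $R$.

## 4 One-Batch Hybrid Preference Optimization

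### 4.1 Algorithm Description

A query distribution $\mu\in\Delta(\mathcal Z)$ gives the design
$$M(\mu)=\sum_{i=1}^Nz_iz_i^\top+T\,\mathbb E_{z\sim\mu}zz^\top .$$
The set $\mathcal M$ of designs is convex and compact. It contains the Gram matrix of every run of every learner.

> **Algorithm 1.**
> 1. Choose $\mu_0$ and $\mu_\beta$ whose designs minimize the widths $w_0$ and $w_\beta$ below to within a factor of 2.
> 2. Query $T$ independent pairs from $(\mu_0+\mu_\beta)/2$.
> 3. Compute the maximum likelihood estimate $\hat\theta$ from all $N+T$ labels.
> 4. Return the policy that maximizes $J_\beta$ under $\hat\theta$.

When $\beta>0$ and $\pi_{\rm ref}$ has full support, steps 3 and 4 are DPO over log-linear policies. The queries depend on neither the labels nor $\pi_{\rm ref}$.

### 4.2 Model Complexity Measure

**Definition (Hybrid width).** For $M\succ0$ and $\xi\sim\mathcal N(0,M^{-1})$, let
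$$w_\beta(M)=\sup_{\nu\in\Delta(X)}\mathbb E\Big[\beta\log\mathbb E_{x\sim\nu}e^{\langle x,\xi\rangle/\beta}\Big],\qquad w_0(M)=\mathbb E\max_{x\in X}\langle x,\xi\rangle .$$
The hybrid width is $W_\beta=\inf_M w_\beta(M)$. Here and below, infima run over positive definite $M\in\mathcal M$.

We also put $D(M)=\max_{z\in\mathcal Z}\|z\|_{M^{-1}}$ and $D=\inf_MD(M)$. Jensen's inequality gives $W_\beta\le\min\{W_0,D^2/(2\beta)\}$, so the definition includes both slow and fast rates.

For an illustration, suppose the offline Gram matrix vanishes on $d_{\rm hyb}$ coordinates and tends to infinity on the others.

- If $X$ is a fine net of the unit ball, then $W_0\asymp d_{\rm hyb}/\sqrt T$.
- If $X$ consists of the origin and the basis vectors, then $W_0$ is $\sqrt{d_{\rm hyb}/T}$ up to a logarithm.

The spectrum is the same in both cases, and both rates can be far below $\sqrt{d\,d_{\rm hyb}/T}$.

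### 4.3 Main Results

**Theorem 1 (Upper bound).** Suppose $W_0\le c_R/\sqrt d$. For every $\beta\ge0$, $\pi_{\rm ref}$ and $\theta\in\Theta$, Algorithm 1 satisfies $\mathrm{gap}_\theta(\hat\pi)\le C_RW_\beta$ with probability at least $0.9$.

The hypothesis is a burn-in for the logistic likelihood and the sampled design. The Kiefer–Wolfowitz theorem gives $W_0\le d/\sqrt T$, so it always holds when $T\ge C_Rd^3$. Good offline data make it hold sooner.

**Theorem 2 (Lower bound).** Let $X$, the offline pairs, $T$ and $\beta\ge0$ be arbitrary, subject to $W_0\le1$. There is a reference policy with
$$\mathfrak R_\beta(\pi_{\rm ref})\ge c\,W_\beta/\ell^{7}.$$

Thus, past the burn-in,
$$c\,\ell^{-7}\,W_\beta\;\le\;\mathfrak R_\beta\;\le\;C_R\,W_\beta .$$
In the worst case over reference policies, no use of optimism or of further rounds of feedback improves on Algorithm 1 by more than a factor $C_R\ell^7$.

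## 5 Lower Bounds and the Role of the Reference Policy

### 5.1 Idea of the Lower Bound

A Gaussian prior on $\theta$ does not prove Theorem 2. Suppose $X$ is a union of spheres in orthogonal blocks. Under a Gaussian prior every block contains a nearly optimal response, so the learner can spend its whole budget on one block. Planting a signal in a single block also fails, because the learner can find the block by estimating norms.

We instead let $\pi_{\rm ref}$ be uniform on a sparse random set $S\subset X$, which typically contains no good response for a Gaussian $\theta$. We then make one $x\in S$ good by drawing $\theta$ from a conditional law. These conditional laws average to a Gaussian over the population from which $S$ was sampled. Three further steps are needed.

1. A minimax argument finds $O(d^2)$ packings in $X$ such that, whatever the design, one of them remains well separated.
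2. We run the learner $O(\log d)$ times and take the posterior as a new prior. Under this prior, the expected information in a further run is small in every direction.
3. The learner knows $S$, but its posterior has only $O(d^2)$ parameters. Uniform convergence over these parameters transfers a bound for the population to the sample $S$.

### 5.2 The Worst Case over Reference Policies Is Necessary

**Theorem 3.** Let $\beta=0$ and $R=1$. For arbitrarily large $d$ there are a response set $X\subset\mathbb R^d$, offline pairs and an accuracy $\varepsilon=1/\mathrm{polylog}(d)$ with the following properties.

1. For the uniform reference policy, $\mathrm{polylog}(d)$ online comparisons achieve gap $\varepsilon$ with probability $0.9$.
2. For another reference policy, no learner achieves this with $d$ online comparisons.

*Proof.* Take $q$ large, $m=\lceil\log^{30}q\rceil$, $d=qm$ and $\varepsilon=1/m$. Split $\mathbb R^d$ into $q$ blocks of dimension $m$. Let $X$ consist of $0$ and an $(\varepsilon/10)$-net of each block's unit sphere that includes the signed basis vectors. For $\theta\in\Theta$, the best reward in block $j$ is within $\varepsilon/5$ of $\|\theta_j\|_2$. The offline data compare each basis vector with $0$ a total of $n=2\lceil C\sqrt{m\log q}/\varepsilon^2\rceil$ times, so $N=dn$.

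*Part 1.* Estimate each coordinate by the logit of its label frequency, clipped to $[-2,2]$. The estimates are independent, have bias $O(1/n)$, and are sub-Gaussian with variance proxy $O(1/n)$. Their mean $\bar\theta_j$ in block $j$ is therefore within $O(\sqrt m/n)$ of $\theta_j$.

Let $Q_j$ be the inner product of the estimates of $\theta_j$ from the two halves of the data. By Bernstein's inequality, with probability $0.95$, all blocks satisfy
$$\big|Q_j-\|\bar\theta_j\|_2^2\big|\le\rho\|\bar\theta_j\|_2+\rho^2,\qquad \rho=O\big((m\log q)^{1/4}/\sqrt n\big).$$
Then $\sqrt{\max\{Q_j,0\}}$ is within $2\rho$ of $\|\bar\theta_j\|_2$, and hence within $\varepsilon/10$ of $\|\theta_j\|_2$.

Select the block with the largest $Q_j$ and spread $Cm^2/\varepsilon^2$ online comparisons evenly over its basis vectors. This estimates $\theta_j$ to Euclidean error $\varepsilon/10$ with probability $0.95$. The greedy response in that block has gap at most $\varepsilon$.

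*Part 2.* Let $T=d$. Since $(x-x')(x-x')^\top\preceq2xx^\top+2x'x'^\top$, each design is dominated by a block-diagonal matrix of trace at most $N+4T\le5N$. One of its blocks $M_j$ has trace at most $5mn$. The width of the design is thus at least $c\sqrt{\operatorname{tr}M_j^{-1}}\ge c\sqrt{m/n}$, which gives
$$W_0\ge c\,\varepsilon\log^{29/4}q .$$
Also $W_0\le C\sqrt{m/n}\le1$ and $\ell=O(\log q)$. Theorem 2 gives a reference policy with $\mathfrak R_0(\pi_{\rm ref})\ge c\,\varepsilon\log^{1/4}q>\varepsilon$. ∎

In Part 1 the offline labels tell the learner where to query. Theorem 2 shows that a change of reference policy can always remove this benefit, up to logarithms.

## 6 Conclusion and Future Work

The hybrid width determines the minimax value of an offline preference dataset for every linear feature map, and one non-adaptive batch attains it. Particular reference policies can be much easier.

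Our results concern one prompt and offline pairs fixed before their labels. Averaging over prompts would require planting good responses for many prompts at once, which we have not done. We also have not optimized the logarithms, the burn-in or the dependence on $R$, and we make no claim about computing the design when $X$ is exponentially large.

## Appendix A: Upper Bound Proofs

### A.1 Standard Tools and Properties of the Width

Both appendices use the following published results.

- **Matrix Chernoff** (Tropp, 2012). Let $A_i$ be independent, with $0\preceq A_i\preceq\rho B$ and $B=\sum_i\mathbb EA_i\succ0$. Then $\sum_iA_i\succeq B/2$ except with probability $de^{-1/(8\rho)}$.
- **Gaussian maxima** (Boucheron et al., 2013). Let $\xi\sim\mathcal N(0,P^{-1})$ and let $A$ be finite. The variance of $\max_{x\in A}\langle x,\xi\rangle$ is at most $\max_{x\in A}\|x\|^2_{P^{-1}}$. If $A$ is $\rho$-separated in $\|\cdot\|_{P^{-1}}$, its mean is at least $c\rho\sqrt{\log|A|}$ (Sudakov).
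- **Transportation** (Talagrand, 1996). Let $\gamma=\mathcal N(0,P^{-1})$. Any law $\nu$ has a coupling with $\gamma$ such that $\mathbb E\|\xi-\xi'\|_P^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **Entropy contraction** (Gross, 1975). If $\xi\sim\nu$ and $\tilde\xi\sim\gamma$ are independent, the law of $\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$ has divergence at most $\rho^2\mathrm{KL}(\nu\|\gamma)$ from $\gamma$.
- **Couplings** (Strassen, 1965). Let $\nu$ be a law on a finite set, and attach a closed set $F_x$ to each point. If $\nu(A)\le\gamma(\bigcup_{x\in A}F_x)+\alpha$ for all $A$, some coupling of $\nu$ and $\gamma$ has $\mathbb P(\xi\in F_x)\ge1-\alpha$.

**Lemma 1.** The function $w_\beta$ is nonincreasing in the positive semidefinite order. With $\mathcal I$ denoting mutual information,
$$w_\beta(M)=\sup\big\{\mathbb E\langle x,\xi\rangle-\beta\,\mathcal I(x;\xi)\big\},\tag{1}$$
where the supremum is over joint laws with $x\in X$ and $\xi\sim\mathcal N(0,M^{-1})$. Moreover, for $u\ge1$,
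$$w_\beta(M/u)\le u\,w_\beta(M),\qquad D(M)\le\sqrt{2\pi}\,w_0(M),\qquad \min\{D(M),D(M)^2/\beta\}\le Cw_\beta(M).$$

*Proof.* Monotonicity follows from convexity in $\xi$. Identity (1) is the Gibbs variational principle, optimized over $\nu$.

For the scaling bound, take any joint law in (1). Replace $\xi$ by $\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$ with $\rho=u^{-1/2}$. Entropy contraction gives
$$w_\beta(M)\ge u^{-1}\big(\sqrt u\,\mathbb E\langle x,\xi\rangle-\beta\,\mathcal I(x;\xi)\big),$$
and the supremum of the bracket is $w_\beta(M/u)$.

For the last two bounds, take $\nu$ uniform on a pair attaining $D(M)$. With $g$ standard normal, this gives $w_\beta(M)\ge\mathbb E\,\beta\log\cosh(D(M)g/2\beta)$ and $w_0(M)\ge D(M)\mathbb E|g|/2$. ∎

### A.2 Proof of Theorem 1

Let $M$ be the design used by the algorithm. Lemma 1 gives $w_\beta(M)\le4W_\beta$ and $D(M)+w_0(M)\le CW_0$. By matrix Chernoff, the realized Gram matrix $\hat M$ satisfies $\hat M\succeq M/2$ with probability $0.99$. Condition on such pairs $z_i$, with labels $Y_i$, and put
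$$\kappa=\sigma'(R),\qquad u_i=\langle z_i,\theta\rangle,\qquad F=\sum_i\sigma'(u_i)z_iz_i^\top\succeq\kappa\hat M,\qquad \Delta_0=F^{-1}\sum_i(Y_i-\sigma(u_i))z_i .$$

A centered variable in $[-1,1]$ is dominated in convex order by $\mathcal N(0,\pi/2)$. Hence $\Delta_0$ is dominated in convex order by $\mathcal N(0,\pi\kappa^{-2}M^{-1})$. Also $\mathbb E\|\Delta_0\|_F^2=d$, where $\|\cdot\|_F$ is the norm defined by $F$. So, with probability $0.98$,
$$\|\Delta_0\|_F\le C\sqrt d,\qquad\|\Delta_0\|_X\le C_RW_0 .$$

The likelihood equation for $\Delta=\hat\theta-\theta$ reads $\Delta=\Delta_0-F^{-1}\sum_i\rho_i(\Delta)z_i$, where the Taylor remainders satisfy $|\rho_i(\Delta)|\le\langle z_i,\Delta\rangle^2$. On the ball $\|\Delta-\Delta_0\|_F\le1$,
$$\Big\|F^{-1}\sum_i\rho_i(\Delta)z_i\Big\|_F\le\kappa^{-1}\|\Delta\|_X\|\Delta\|_F\le C_RW_0\sqrt d\le1 .$$
Brouwer's theorem gives a solution in this ball, and strict concavity of the log-likelihood makes it the MLE. Thus $\|\Delta-\Delta_0\|_X\le C_RD(M)$.

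Let $\pi^\star$ be optimal for $\theta$, and define the nonnegative convex function
$$G(\xi)=\max_\pi\big\{\langle\phi(\pi)-\phi(\pi^\star),\xi\rangle-\mathrm{gap}_\theta(\pi)\big\}.$$
For $\beta>0$ we have $\mathrm{gap}_\theta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)$, so $G(\xi)=\beta\log\mathbb E_{\pi^\star}e^{\langle x-\phi(\pi^\star),\xi\rangle/\beta}$. For every $\beta\ge0$, the mean of $G$ under $\mathcal N(0,B^{-1})$ is at most $w_\beta(B)$. Hoeffding's lemma gives $G(\xi)\le\min\{\|\xi\|_X,\|\xi\|_X^2/(8\beta)\}$.

Optimality of $\hat\pi$ under $\hat\theta$ gives $\mathrm{gap}_\theta(\hat\pi)\le\langle\phi(\hat\pi)-\phi(\pi^\star),\Delta\rangle$. Therefore
$$\mathrm{gap}_\theta(\hat\pi)\le G(2\Delta)\le\tfrac12G(4\Delta_0)+\tfrac12G(4(\Delta-\Delta_0)).$$
By Lemma 1 the second term is at most $C_RW_\beta$. By convex order and Lemma 1, the first has mean at most $C_RW_\beta$. Markov's inequality completes the proof. ∎

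## Appendix B: Lower Bound Proofs

Throughout, $W_0\le1$. Fractions with denominator $\beta=0$ are read as $+\infty$.

### B.1 Simulating Preferences with Gaussian Feedback

A standard logistic variable has the law of $2\mathsf Kg$, where $g$ is standard normal and $\mathsf K$ independently has the Kolmogorov distribution (Andrews and Mallows, 1974). This distribution satisfies $\mathbb P(2\mathsf K<\tau)\le Ce^{-1/\tau^2}$.

Given $\langle z,\theta\rangle+\mathcal N(0,\tau^2)$, draw $\mathsf K$, add noise to bring the variance to $4\mathsf K^2$, and report the sign. This simulates a preference label unless $2\mathsf K<\tau$. With $\tau^2=c/\ell\le1$, all $N+T$ simulations succeed with probability $0.99$.

It therefore suffices to consider learners that receive Gaussian feedback with variance $\tau^2$, offline and online, and have gap at most $\varepsilon$ with probability $0.89$ for each $\theta\in\Theta$. Such a learner can be run on any $\theta\in\mathbb R^d$. Its transcript $Y$ includes its output, and $M_Y\in\mathcal M$ denotes its Gram matrix.

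### B.2 Reduction to One Scale

Let $e_p(M)$ be the least radius at which $2^{2^p}$ balls of the norm $\|\cdot\|_{M^{-1}}$, centered in $X$, cover $X$. Put
$$e_p=\inf_Me_p(M),\qquad L=\lceil\log_2d\rceil,\qquad b=\min\{D,D^2/\beta\}.$$
Then $D\ge e_0\ge e_1\ge\cdots$.

**Lemma 2.** We have
$$W_\beta\le C\ell^3\max\Big\{b,\ \max_{0\le p\le L}\min\{2^{p/2}e_p,\ e_p^2/\beta\}\Big\}.$$

*Proof.* Let $M$ be the average of $L+2$ designs that are nearly optimal for $D,e_0,\dots,e_L$. Then $D(M)\le C\sqrt\ell D$ and $e_p(M)\le C\sqrt\ell\,e_p$. Let $x_p$ be the center nearest to $x$ at level $p$, and write
$$x=x_0+\sum_{p=1}^L(x_p-x_{p-1})+(x-x_L).$$

Fix a joint law in (1), with mutual information $\mathcal I$. If $y$ is a function of $x$ with $\|y\|_{M^{-1}}\le e$, the Donsker–Varadhan and Cauchy–Schwarz inequalities give
$$\mathbb E\langle y,\xi\rangle\le e\sqrt{2\min\{\mathcal I,\ \log|\operatorname{range}y|,\ d\}}.$$
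Applying this to each link yields
$$\mathbb E\langle x,\xi\rangle\le C\sqrt\ell\Big(D\sqrt{\min\{\mathcal I,1\}}+\sum_{p=0}^Le_p\sqrt{\min\{\mathcal I,2^p\}}\Big).$$
Subtract $\beta\mathcal I/(L+2)$ from each of the $L+2$ terms and maximize each over $\mathcal I$. ∎

**Lemma 3.** Some reference policy has $\mathfrak R_\beta(\pi_{\rm ref})\ge c\,\ell^{-5/2}\,b$.

*Proof.* By averaging two designs, choose $M_0\in\mathcal M$ with $w_0(M_0)\le2$ and $D(M_0)\le2D$. For $M\in\mathcal M$, write $\bar M=(M_0+M)/2$. The minimax theorem gives $\mu\in\Delta(\mathcal Z)$ with
$$\mathbb E_\mu\|z\|^2_{\bar M^{-1}}\ge D^2\quad\text{for all }M\in\mathcal M .$$
By Carathéodory's theorem, we may take $\mu$ to have at most $d^2+1$ atoms. Represent each atom by a pair of responses, and let $\nu$ be the law of a uniformly chosen member of a pair drawn from $\mu$. Its covariance satisfies $\Sigma\succeq\frac14\mathbb E_\mu zz^\top$. Its support $S$ has $\log|S|\le C\ell$.

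*Case $\beta\le c\tau D/\ell$.* Let $\pi_{\rm ref}$ be uniform on $S$, and let $M$ be the learner's expected Gram matrix at $\theta=0$. Some atom $z$ of $\mu$ has $\|z\|_{\bar M^{-1}}\ge D$. Put
$$\theta=\frac{\tau}{10}\,\frac{\bar M^{-1}z}{\|z\|_{\bar M^{-1}}}.$$
Lemma 1 gives $\pm\theta\in\Theta$. Also $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\theta})\le0.01$, so by Pinsker's inequality some output has gap at most $\varepsilon$ under both signs. The two gaps sum to at least $\langle z,\theta\rangle-2\beta\log|S|$. Hence $\varepsilon\ge c\tau D$.

*Case $\beta>c\tau D/\ell$.* Let $\pi_{\rm ref}=\nu$ and draw $\theta\sim\mathcal N(0,\alpha^2M_0^{-1})$, with $\alpha=c\min\{\tau,\beta/(D\sqrt\ell)\}$. With probability $0.99$,
$$\theta\in\Theta\quad\text{and}\quad\max_{x\in S}|\langle x,\theta\rangle|\le\beta.\tag{2}$$

Let $\theta'$ be a conditionally independent draw from the posterior. Given $Y$, the difference $\theta-\theta'$ is a centered Gaussian with covariance at least $\alpha^2\bar M_Y^{-1}$. So $Q=\|\theta-\theta'\|_\Sigma^2$ has conditional mean at least $\alpha^2D^2/4$. Nonnegative Gaussian quadratic forms satisfy $\mathbb Ee^{-uQ}\le(1+2u\mathbb EQ)^{-1/2}$, so $Q\ge c\alpha^2D^2$ with probability $0.9$. With positive probability this holds, both parameters satisfy (2), and the output has gap at most $\varepsilon$ for both.

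Let $V(\theta)=\max_\pi J_\beta(\pi)$. Its Hessian is $\beta^{-1}$ times the feature covariance of the optimal policy. By (2), that policy is at least $e^{-2}\nu$ on the segment from $\theta$ to $\theta'$, so the Hessian there is at least $e^{-2}\Sigma/\beta$. Consequently
$$2\varepsilon\ge V(\theta)+V(\theta')-2V\big(\tfrac{\theta+\theta'}2\big)\ge c\alpha^2D^2/\beta\ge c\,\ell^{-5/2}b.\qquad∎$$

**Constants.** Set $\delta=10^{-3}$. Lemma 5 will supply an absolute constant $c_1$. We choose $\eta$ small in terms of $\delta$ and $c_1$, and then $C_0$ large in terms of all three. Put
$$\lambda=\lceil8\log(d/\delta)\rceil,\qquad k=\lceil16\lambda/(\eta\delta^2)\rceil,\qquad s=\tau/\sqrt k\ \ge c/\ell,$$
$$a_p=\min\{2^{p/2}e_p,\ s\,e_p^2/\beta\},\qquad a=\max_{0\le p\le L}a_p .$$
Lemma 2 gives $W_\beta\le C\ell^4\max\{a,b\}$. If $a\le C_0\sqrt\ell\,b$, Lemma 3 proves Theorem 2. From now on assume $a>C_0\sqrt\ell\,b$.

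Since $a\le D^2/\beta$, we then have $b=D$. Let $p$ be the smallest maximizer of $a_p$. It is positive because $a_0\le D$. Put $m=2^{p-1}$ and $r=e_p$. The inequalities $a_{p-1}<a_p\le se_{p-1}^2/\beta$ force $a_{p-1}=\sqrt m\,e_{p-1}$. It follows that
$$e_{p-1}\le\sqrt2\,r,\qquad\beta\sqrt m\le sr,\qquad C_0\sqrt\ell\,D\le a\le r\sqrt{2m},\qquad C_0^2\ell/2\le m\le d.\tag{3}$$
It remains to find a reference policy that forces $\varepsilon\ge c\,s\,r\sqrt m$.

Average three designs that are nearly optimal for $W_0$, $D$ and $e_{p-1}$, and change coordinates so that their average is $I$. Then:

- $I\in\mathcal M$, and $\mathbb E\|g\|_X\le4$ for $g\sim\mathcal N(0,I)$;
- $\|x\|_2\le2D$ for all $x\in X$;
- $X$ is covered by $2^m$ Euclidean balls of radius $3r$ centered in $X$, which we call cells.

### B.3 Packings That Survive Every Design

**Lemma 4.** There are sets $U_1,\dots,U_h\subset X$, with $h\le d^2+1$, each consisting of $2^m$ points of one cell, with the following property. For every $M\in\mathcal M$, some $U_j$ is $(r/1600)$-separated in $\|\cdot\|_{(I+M)^{-1}}$ after deleting at most a fraction $\delta$ of its points.

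*Proof.* Fix $M\in\mathcal M$. Since $(I+M)/2\in\mathcal M$, a maximal $(r/2)$-separated subset of $X$ for this design has more than $2^{2m}$ points. Some cell, with center $x_M$, therefore contains a set $U_M$ of $2^m$ points with $\|x-x'\|^2_{(I+M)^{-1}}\ge r^2/8$ for distinct $x,x'$.

For $x\in U_M$, let $u_x=(I+M)^{-1}(x-x_M)$, and let $C_M$ be the average of $u_xu_x^\top$. Then $\operatorname{tr}((I+M)C_M)\le9r^2$. By the minimax theorem, a single convex combination $\bar C$ of the matrices $C_M$ satisfies
$$\operatorname{tr}((I+M)\bar C)\le10r^2\quad\text{for all }M\in\mathcal M .$$
By Carathéodory's theorem it needs at most $d^2+1$ terms. Let $U_1,\dots,U_h$ be the corresponding sets, each with its own vectors $u_x$.

Now let $M$ be arbitrary. For some $j$, the average of $\|u_x\|_{I+M}^2$ over $U_j$ is at most $10r^2$. All but a fraction $\delta$ of $U_j$ then has $\|u_x\|_{I+M}\le100r$. For two such points,
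$$r^2/8\le\langle u_x-u_{x'},x-x'\rangle\le200\,r\,\|x-x'\|_{(I+M)^{-1}}.\qquad∎$$

Consider the matrices $P$ with $I\preceq P\preceq(k+1)I$ and $P\preceq I+M$ for some $M\in\mathcal M$. Let $\mathcal P$ be a $\delta$-net of this set in Frobenius norm, contained in the set, with $\log|\mathcal P|\le Cd^2\ell$. For $P\in\mathcal P$, write $\gamma_P=\mathcal N(0,P^{-1})$. Let $j(P)$ be the index that Lemma 4 gives for a corresponding $M$.

**Lemma 5.** Let $t=c_1r\sqrt m$. For each $P\in\mathcal P$ there is a coupling of a uniform $x\in U_{j(P)}$ and $\xi\sim\gamma_P$ with $\mathbb P(\langle x,\xi\rangle\ge t)\ge1-2\delta$.

*Proof.* We check Strassen's condition with $\alpha=2\delta$. It is trivial for sets $A$ of relative size at most $2\delta$. Any larger $A$ contains $\delta2^m\ge2^{m/2}$ points that are $(r/1600)$-separated in $\|\cdot\|_{P^{-1}}$. Sudakov's inequality gives $\mathbb E\max_{x\in A}\langle x,\xi\rangle\ge2t$ for a suitable absolute $c_1$. The variance is at most $4D^2$. By (3) and Chebyshev's inequality, the maximum is at least $t$ with probability $1-\delta$. ∎

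Fix these couplings. Let $\gamma_{P,x}$ be the conditional law of $\xi$ given $x$, and let $f_{P,x}$ be its density with respect to $\gamma_P$. Then
$$\operatorname*{avg}_{x\in U_{j(P)}}f_{P,x}=1,\qquad0\le f_{P,x}\le2^m.\tag{4}$$

### B.4 The Reference Policy

Set $n=\lceil e^{\eta m}\rceil$ and $K=e^{\eta m/4}$. Draw $n$ independent uniform points from each $U_j$, and let $S$ be the set of all points drawn.

By (3), $\log(2hn)\le2\eta m$. Let $A\subset\bigcup_jU_j$ have at most $hn$ points, and let $\xi$ be a centered Gaussian with covariance at most $I$. Splitting each point into a cell center and a displacement gives
$$\mathbb E\max_{x\in A}|\langle x,\xi\rangle|\le2D\sqrt{2\log(2h)}+3r\sqrt{2\log(2hn)}\le\delta t/8.\tag{5}$$
The last step uses (3) and the choices of $\eta$ and $C_0$. Similarly,
$$\beta\log|S|\le2\eta\,s\,r\sqrt m\le st/16.\tag{6}$$

Let $\mathcal G$ be the family of Gaussian laws whose mean has norm at most $\sqrt{d/\delta}$ and whose precision lies between $I$ and $(k+2)I$.

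**Lemma 6.** There is an outcome of the sampling with the following properties for every $P\in\mathcal P$. Write $x_1,\dots,x_n$ for the points drawn from $U_{j(P)}$.

(a) These points are distinct.

(b) We have $\frac1n\sum_i\gamma_{P,x_i}(E_i)\ge1-8\delta$, where
$$E_i=\Big\{\xi:\ \langle x_i,\xi\rangle\ge t,\quad\max_{x\in S\setminus\{x_i\}}\langle x,\xi\rangle\le t/8,\quad\|\xi\|_X\le4/\delta\Big\}.$$

(c) For every $\psi\in\mathcal G$,
$$\frac1n\sum_i\min\Big\{\int f_{P,x_i}\,d\psi,\ K\Big\}\ \ge\ \operatorname*{avg}_{x\in U_{j(P)}}\min\Big\{\int f_{P,x}\,d\psi,\ K\Big\}-\delta .$$

*Proof.* (a) This fails with probability at most $hn^22^{-m}$.

(b) Fix $P$ and condition on the samples from the other packings. By (4), the average of $\gamma_{P,x_i}$ over $x_i$ is $\gamma_P$. So the $\gamma_{P,x_i}$-probability that the first or third condition fails has expectation at most $3\delta$, by Lemma 5 and Markov's inequality.

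For the second condition, let $A_i$ consist of $x_1,\dots,x_{i-1}$ and the samples from the other packings. Given $A_i$, the quantity $\gamma_{P,x_i}(\max_{x\in A_i}\langle x,\xi\rangle>t/8)$ has expectation at most $\delta$, by (5). Exposing the sample in reverse order handles $x_{i+1},\dots,x_n$ in the same way.

Apply the Azuma–Hoeffding inequality, with deviation $\delta$, to these three averages. A union bound shows that (b) fails with probability at most $3|\mathcal P|e^{-cn}$.

(c) By Pinsker's inequality, total variation on $\mathcal G$ is $\mathrm{poly}(k)$-Lipschitz in the mean and precision. So $\mathcal G$ has a net of radius $\delta2^{-m}/3$ and size at most $e^{Cd^3\ell}$. By (4), moving to the net changes each integral by at most $\delta/3$. Hoeffding's inequality bounds the failure probability by
$$|\mathcal P|\exp\big(Cd^3\ell-cn/K^2\big).$$

Since $n/K^2\ge e^{\eta m/2}$ and $m\ge C_0^2\ell/2$, the three failure probabilities sum to less than one. ∎

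Fix such an $S$ and let $\pi_{\rm ref}$ be uniform on it. Only now do we fix a learner, which may depend on $S$ arbitrarily.

### B.5 A Prior under Which the Learner Learns Little

For $v\in\mathbb R^d$, let $\mathbb Q_v$ be the law of the transcript when
$$\theta=s(v+g),\qquad g\sim\mathcal N(0,I)\text{ unobserved}.$$
The noise $g$ caps the information that one run can collect about $v$ in any direction.

**Lemma 7.** Put $B_Y=M_Y/k$, $\Gamma_Y=B_Y(I+B_Y)^{-1}$ and $\bar\Gamma(v)=\mathbb E_{\mathbb Q_v}\Gamma_Y$. The log-likelihood of $v$ is quadratic with Hessian $-\Gamma_Y$, and
$$\mathrm{KL}(\mathbb Q_v\|\mathbb Q_{v'})=\tfrac12\|v-v'\|^2_{\bar\Gamma(v)}.$$

*Proof.* Up to a factor free of $v+g$, the likelihood of $v+g$ is $\exp(\langle y,v+g\rangle-\frac12\|v+g\|^2_{B_Y})$, for a vector $y$ determined by $Y$. Integrating out $g$ gives a log-likelihood with gradient $(I+B_Y)^{-1}(y-B_Yv)$ and Hessian $-\Gamma_Y$. This gradient equals the posterior mean of $g$ given $Y$, so it has mean zero under $\mathbb Q_v$. Expand the log-likelihood ratio around $v$ and take expectations. ∎

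**Lemma 8.** There are $\hat v\in\mathbb R^d$ and $P\in\mathcal P$ such that $\max_{x\in S}|\langle x,\hat v\rangle|\le t/8$, $\|\hat v\|_X\le16$, and
$$\gamma_P\big\{\xi:\ \bar\Gamma(\hat v+\xi)\preceq(2\lambda/k)P\big\}\ge1-5\delta.\tag{7}$$

*Proof.* Draw $v\sim\mathcal N(0,I)$, and then $k$ independent transcripts from $\mathbb Q_v$. By Lemma 7 the posterior is $\mathcal N(\hat v,P_1^{-1})$, with $P_1=I+\sum_i\Gamma_{Y_i}$. Since $\Gamma_Y\preceq I$ and $\Gamma_Y\preceq M_Y/k$, the matrix $P_1$ lies in the set covered by $\mathcal P$.

Given $v$, apply matrix Chernoff to the $\Gamma_{Y_i}$ together with $\lambda$ copies of $I$. With probability at least $1-\delta$,
$$k\bar\Gamma(v)\preceq2\sum_i\Gamma_{Y_i}+\lambda I\preceq\lambda P_1.\tag{8}$$

Thus the posterior probability that (8) fails has mean at most $\delta$. Since $\hat v$ is a conditional expectation of $v$, Jensen's inequality and (5) give
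$$\mathbb E\max_{x\in S}|\langle x,\hat v\rangle|\le\delta t/8,\qquad\mathbb E\|\hat v\|_X\le4 .$$
By Markov's inequality, there are transcripts for which all three quantities are at most four times these bounds. Fix them.

Let $P\in\mathcal P$ be within $\delta$ of $P_1$. Then $P_1\preceq2P$, and the two centered Gaussians are within $\delta$ in total variation. This gives (7). ∎

### B.6 Proof of Theorem 2

Fix $\hat v$ and $P$ from Lemma 8, and write $U=U_{j(P)}$. Define
$$Q=\int\mathbb Q_{\hat v+\xi}\,d\gamma_P(\xi),\qquad Q_x=\int\mathbb Q_{\hat v+\xi}\,d\gamma_{P,x}(\xi).$$
Let $\psi_Y$ be the posterior of $\xi$ in the first mixture. By Bayes' rule,
$$\Lambda_x(Y):=\frac{dQ_x}{dQ}(Y)=\int f_{P,x}\,d\psi_Y .$$
We use the identity
$$\sup_O\{Q_x(O)-KQ(O)\}=1-\mathbb E_Q\min\{\Lambda_x,K\},\tag{9}$$
where $O$ ranges over events.

**Step 1: the population.** Fix $x\in U$. By (4) and Talagrand's inequality, we can couple $\xi\sim\gamma_{P,x}$ and $\xi'\sim\gamma_P$ with $\mathbb E\|\xi-\xi'\|_P^2\le2m$.

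Let $\delta_x$ be the $\gamma_{P,x}$-probability that the condition in (7) fails. By (4), the average of $\delta_x$ over $U$ is at most $5\delta$. Except with probability $\delta_x+\delta$, Lemma 7 gives
$$\mathrm{KL}(\mathbb Q_{\hat v+\xi}\|\mathbb Q_{\hat v+\xi'})\le\frac\lambda k\cdot\frac{2m}\delta\le\frac{\eta\delta m}8 .$$

The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. For such $\xi,\xi'$, the ratio therefore exceeds $K=e^{\eta m/4}$ with probability at most $\delta$. Hence every event $O$ satisfies
$$\mathbb Q_{\hat v+\xi}(O)\le K\,\mathbb Q_{\hat v+\xi'}(O)+\delta .$$
Integrating over the coupling gives $Q_x(O)\le KQ(O)+\delta_x+2\delta$. By (9),
$$\operatorname*{avg}_{x\in U}\mathbb E_Q\min\{\Lambda_x,K\}\ge1-7\delta .$$

**Step 2: the sample.** The posterior $\psi_Y$ is Gaussian with precision $P+\Gamma_Y$. Under $Q$, the squared norm of its mean has expectation at most $d$. So $\psi_Y\in\mathcal G$ with probability at least $1-\delta$.

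On that event apply Lemma 6(c). Off it, use $\operatorname{avg}_x\min\{\Lambda_x,K\}\le1$, which follows from (4). We obtain
$$\frac1n\sum_i\mathbb E_Q\min\{\Lambda_{x_i},K\}\ge1-9\delta .$$
The events $O_i=\{\hat\pi(x_i)>1/2\}$ are disjoint by Lemma 6(a). By (9),
$$\frac1n\sum_iQ_{x_i}(O_i)\le9\delta+K/n\le10\delta.\tag{10}$$

**Step 3: the gap.** Draw $i$ uniformly, then $\xi\sim\gamma_{P,x_i}$ and an independent $g\sim\mathcal N(0,I)$. Run the learner with $\theta=s(\hat v+\xi+g)$. By Lemma 6(b), (5), (10) and Markov's inequality, the following hold together with probability at least $1-20\delta=0.98$:
$$\xi\in E_i,\qquad\max_{x\in S}|\langle x,g\rangle|\le t/8,\qquad\|g\|_X\le4/\delta,\qquad\hat\pi(x_i)\le1/2 .$$

On this event $\|\theta\|_X\le9s/\delta\le1$, so $\theta\in\Theta$. Every other $x\in S$ satisfies
$$\langle x_i-x,\theta\rangle\ge s\big(t-\tfrac t8-\tfrac t4-\tfrac t4\big)=\tfrac38st .$$
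Comparing $\hat\pi$ with the point mass at $x_i$ and using (6),
$$\mathrm{gap}_\theta(\hat\pi)\ge\tfrac3{16}st-\beta\log|S|\ge st/8 .$$

For each $\theta\in\Theta$, the learner's gap exceeds $\varepsilon$ with probability at most $0.11$. Therefore $\varepsilon\ge st/8$. Finally, (3) and $W_\beta\le C\ell^4a$ give
$$\varepsilon\ge c\,s\,a\ge c\,W_\beta/\ell^5 .$$
Together with the case settled in Section B.2, this proves Theorem 2. ∎
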